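# Same Attack, Fewer Flags: Tight Bounds for Replaying Black-Box Attacks on Linear Detectors with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decision-based attack under cost asymmetry, a flagged query costs $c$ times as much as an unflagged one. Existing methods reduce this cost by redesigning particular subroutines. We ask whether an arbitrary attack can be made cheaper without changing its result.

For a flat decision boundary whose normal has a known log-concave prior, it can. Every adaptive attack with $T$ queries can be replayed, with the same labels and output, at expected cost $O(c+cT/\log(c+1))$. The bound is dimension-free and is optimal for $T\ge\log(c+1)$. It fails for general priors. With an additive conditioning term, it extends to secret affine heads on known feature maps, provided the features near an initial segment can be realized.

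A second linear piece makes the saving exponentially smaller. Suppose an input is flagged when any of $m\ge2$ independent linear detectors fires, each with its own input block and log-concave prior. For $T\ge72\log\log 4c$, the factor that can be saved on every attack is $\Theta(1+m^{-1}\log\log 4c)$. The lower bound uses dimension exponential in $T$. All results concern query cost, with no restriction on computation.

## 1 Introduction

A decision-based attack searches for an adversarial example using only the labels returned by a classifier [1, 2, 3]. When the classifier is a content filter, the two labels have different consequences. An accepted upload is cheap, while a few flagged uploads may end an account. Debenedetti, Carlini and Tramèr [4] observed that half or more of the queries of standard attacks are flagged. They made distance measurements cheaper by using line searches, but saw no way to do the same for a single accept-or-reject check.

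Salmani, Abdollahpoorrostam and Moosavi-Dezfooli [5] asked for a framework that adapts attacks to any cost ratio $c$ and keeps their components. They treated two components. Asymmetric Search (AS) saves a factor of order $\log(c+1)$ over binary search. AGREST shifts and reweights Monte Carlo gradient estimation on a locally linear boundary.

Both constructions use special structure: AS searches a line, and AGREST uses independent samples. Neither applies to a general high-dimensional procedure in which each label determines the next query. This leads to the following question.

> **Q:** Given an ***arbitrary*** attack, can we obtain ***exactly*** its result with fewer flagged queries, and what is the ***largest*** saving that can be guaranteed?

We introduce *Lookahead Sweep* (LS). It considers all possible outcomes of the attack's next $k$ steps and builds a list of $2^{O(k)}$ auxiliary queries. The list is submitted until one query is flagged. With good probability, the position of that query identifies all $k$ labels, and low-cost queries then confirm them.

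Our contributions are the following.

- **A general replay theorem.** On a flat boundary with a known log-concave prior, every $T$-query attack can be replayed at expected cost $O(c+cT/\log(c+1))$ (Thm. 1). This is optimal for $T\ge\log(c+1)$ (Prop. 1).
- **Extensions.** No prior is needed for attacks composed of single-crossing searches and randomly rotated probes at locally flat boundary points (Cor. 1). Unknown offsets, bounded domains and known nonlinear feature maps are covered under a reachability assumption, at an additive conditioning cost (Thm. 2).
- **The need for regularity.** For some priors on flat boundaries, no replay saves more than a constant factor (Prop. 2).
- **A tight bound for several linear pieces.** For $m\ge2$ independent linear detectors on separate input blocks, with log-concave priors and $T\ge72\log\log4c$, the saving guaranteed over all attacks and dimensions is $\Theta(1+m^{-1}\log\log4c)$ (Thm. 3).

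## 2 Problem statement

**An insight into predictable queries.** If $\mathbf x_t$ lies on a flat boundary, the points $\mathbf x_t\pm\delta\mathbf u$ have opposite labels, apart from ties. An attacker who can guess the label of one can confirm it by submitting whichever point is expected to pass. Only wrong guesses are expensive. The difficulty is that an attack's labels may be independent fair bits, and its later queries are unknown until the earlier ones have been answered.

**General formulation.** A classifier has a score $S$ and returns $\phi(\mathbf x)=-1$ if $S(\mathbf x)<0$, and $\phi(\mathbf x)=1$ otherwise. Following [5], a query with label $-1$ is **high-cost** and costs $c\ge1$. Other queries are **low-cost** and cost $1$. Logarithms are in base 2, and all implied constants are absolute.

An *attack* is any algorithm making at most $T\ge1$ adaptive queries. It may use a random seed independent of the classifier. Its objective and perturbation norm are arbitrary.

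A *replay* receives the attack's code and seed, makes its own queries, and almost surely outputs the labels that the attack would have received. It therefore recovers every iterate and the final output. Running the attack directly is a replay of cost at most $cT$, and we measure savings against this bound.

**Assumption 1 (Flat Boundary).** A query is a linear functional $f$ on $\mathbb R^d$, and it is high-cost exactly when $f(\theta)<0$. The hidden vector $\theta$ has a known distribution $\mu_0$ with a log-concave density.

This query model is the local linear model of [5]. Here $\theta$ is the normal at a boundary point $\mathbf x_t$, and $f=\langle\cdot,\mathbf u\rangle$ is tested at $\mathbf x_t+\delta\mathbf u/\|\mathbf u\|$. A standard Gaussian prior describes a uniformly random direction. A shifted, correlated Gaussian can describe knowledge from a surrogate model. The zero functional has a known label and is never submitted.

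## 3 Proposed method

### 3.1 Lookahead Sweep (LS)

Fix the attack's seed. One initial query gives a functional $h$ with $h(\theta)>0$ almost surely: query any nonzero functional and negate it if necessary. LS then works in rounds.

At the start of a round, let $\mu$ be the law of $\theta$ given all answers so far. It is the restriction of $\mu_0$ to a convex cone, so it is log-concave. Rescale $h$ so that $\mathbb E_\mu h=1$.

The attack's next $k$ steps form a complete binary tree, padded with the query $h$ wherever the attack has halted. An internal node $v$ has depth $|v|\in\{0,\dots,k-1\}$, a nonzero query $f_v$, and a convex cell $C_v$ of parameters that reach it. Write $u\prec x$ if $u$ is a proper ancestor of the node or leaf $x$. Let $s_u(x)\in\{\pm1\}$ be the label at $u$ that leads toward $x$.

**How can one flagged query reveal an adaptive path?** We encode the path in the active linear piece of a convex function. Let $K\ge1$ be the absolute constant of Lem. 2 in App. B, and put $A=(400K)^2$. If $\mu(C_v)>0$, let $z_v$ be the positive multiple of $f_v$ satisfying

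$$
\mathbb E_\mu\big[\,|z_v|\ \big|\ C_v\big]=\sigma_v:=\mu(C_v)\,A^{-|v|}. \tag{1}
$$

Otherwise put $z_v=0$. Define

$$
g_x=\max\Big(0,\ \max_{u\prec x}\big(-s_u(x)z_u\big)\Big),
\qquad
\Phi=\sum_{\text{leaves }\ell}g_\ell , \tag{2}
$$

with $g_{\rm root}=0$. Thus $g_x(\theta)$ is the largest rescaled violation on the way to $x$. Almost surely, the true leaf is the only one whose term in $\Phi$ vanishes.

**How many pieces must we test?** The function $\Phi$ may have far too many pieces to enumerate. The scaling in (1) ensures that a short list usually contains the active one.

A *pattern* $P=(\ell_P,R,\pi)$ consists of a leaf $\ell_P$, a set $R$ of internal nodes, and signs $\pi:R\to\{\pm1\}$. We require that every $u\prec\ell_P$ belongs to $R$ and has $\pi(u)=s_u(\ell_P)$.

For a leaf $\ell\ne\ell_P$, let $u_P(\ell)$ be its deepest ancestor $u\in R$ with $\pi(u)\ne s_u(\ell)$. Such an ancestor exists, since the node where the two paths separate qualifies. The pattern defines the linear functional

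$$
L_P=\sum_{\ell\ne\ell_P}\pi\big(u_P(\ell)\big)\,z_{u_P(\ell)}.
$$

Its *weight* $W(P)$ is the sum, over $v\in R$, of the tree distance from $v$ to the root-to-$\ell_P$ path.

**Lemma 1 (Few Pieces Suffice).**

1. *For every pattern $P$, we have $L_P\le\Phi-g_{\ell_P}$ everywhere.*
2. *For $\mu$-almost every $\theta$ there is a pattern $P(\theta)$ with $L_{P(\theta)}(\theta)=\Phi(\theta)$, and $\mathbb E_\mu W(P(\theta))\le k/49$.*
3. *At most $22^k$ patterns have weight at most $k$.*

LS finds a nearly maximal piece by slowly lowering an overshoot in the direction $h$. Set

$$
\gamma=\frac{(2A)^{-k}}{50K},\qquad \Delta=\frac{\gamma}{50},\qquad
J=\left\lceil \frac{12500K^2\,2^k}{\Delta}\right\rceil .
$$

> **Algorithm 1: One round of LS**
>
> 1. **Prepare.** Build the depth-$k$ tree and the functionals $z_v$.
> 2. **Sweep.** For $t=J\Delta,(J-1)\Delta,\dots,0$, query $th-L_P$ for each pattern with $W(P)\le k$. Stop at the first high-cost answer, and let $\hat\ell$ be that pattern's leaf. If there is no such answer, choose any leaf.
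> 3. **Confirm.** Visit the nodes $u\prec\hat\ell$ from the root down, stopping if the attack halts. Query $s_u(\hat\ell)f_u$.
>    - If the answer is low-cost, give the label $s_u(\hat\ell)$ to the attack and continue.
>    - Otherwise, submit the attack's own query $f_u$, give its label to the attack, and end the round.

**Theorem 1 (Replay of Any Attack).** *There is an absolute integer $C_0$ such that the following hold under Assumption 1, for every attack with at most $T$ queries.*

1. *For every $k\ge1$, LS is a replay. Each round makes at most $2^{C_0k}$ queries, of which at most three are high-cost. The expected number of rounds is at most $\frac43\lceil T/k\rceil$.*
2. *For every $c\ge1$, there is a replay with expected cost*
$$
O\!\left(c+\frac{cT}{\log(c+1)}\right).
$$
3. *If $\theta$ is instead drawn from $\nu$, the same replay satisfies this bound with an additional term $O(c\,\mathrm{KL}(\nu\|\mu_0))$.*

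For example, for any fixed $\varepsilon>0$, one can use $O(T/(\varepsilon\log T))$ high-cost queries and $O(T^{1+\varepsilon})$ total queries in expectation, once $T$ is large. At the other extreme, $k=T$ gives at most five high-cost queries and $2^{O(T)}$ total queries in expectation.

**Do the standard components need a prior?** Their own randomness can replace it. Consider attacks made of two kinds of phases.

- A *search phase* queries a path on which the label changes once, from a known low-cost end to a high-cost end.
- A *probing phase* takes place at a point $\mathbf x_t$ where $\phi(\mathbf x_t+\delta\mathbf u)=\operatorname{sign}\langle\mathbf g_t,\mathbf u\rangle$ for all unit $\mathbf u$ and some $\mathbf g_t\ne0$. It fixes a budget $n_t$, draws a fresh uniformly random orthogonal matrix $U$, and makes $n_t$ queries $\mathbf x_t+\delta U\mathbf u_i$. The unit vectors $\mathbf u_i$ may depend on earlier labels, but not otherwise on $U$.

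Under the idealizations of [5], these phases include binary search and Monte Carlo gradient estimation.

**Corollary 1 (Replay Without a Prior).** *Fix any classifier. If an attack on it consists of at most $n$ such phases and makes at most $T$ queries, it has a replay of cost $O(cn+cT/\log(c+1))$ in expectation over its seed.*

### 3.2 Anchored Replay

Assumption 1 provides an exact boundary point. We now remove that requirement and allow a secret head on a public, possibly nonlinear, feature extractor.

**Assumption 2 (Secret Head).** The score is $S(\mathbf x)=\langle w,\psi(\mathbf x)\rangle+b$ for a known map $\psi$. The attacker has a high-cost source $\mathbf x^\star$ and a low-cost input $\tilde{\mathbf x}$, whose features have norm at most $1$. For some known $\rho\in(0,1]$, it can realize every feature vector within distance $\rho$ of the segment joining these two features. Given the two labels, $\theta=(w,b)$ has a known log-concave density.

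Define the condition number of the prior by

$$
\kappa=\frac{\mathbb E\|\theta\|}{\min_{\|f\|=1}\mathbb E|f(\theta)|}.
$$

The replay maintains an *anchor* on the segment, just on the high-cost side of the boundary, and makes its auxiliary queries near it. This choice of side makes every low-cost confirmation a valid certificate, even though the anchor is inexact. The attack's own queries may lie anywhere in the input domain.

**Theorem 2 (Replay Against a Secret Head).** *Under Assumption 2, every attack with at most $T$ queries has a replay with expected cost*

$$
O\!\left(c+\frac{c\,\big(T+\log(\kappa/\rho)\big)}{\log(c+1)}\right).
$$

*The replay returns the correct labels for every $\theta$ consistent with the two initial labels, whether or not the prior is accurate.*

## 4 Optimality and limits

**The logarithmic saving is optimal.** The following is Shannon's bound for symbols of unequal cost [6], applied to replays.

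**Proposition 1 (Counting Bound).** *If an attack's label sequence has entropy $H$ given its seed, every replay has expected cost at least $cH/\log(c+1)$.*

Under a standard Gaussian prior, $T\le d$ orthogonal queries have $H=T$. Hence Thm. 1 is tight for $T\ge\log(c+1)$.

**The prior cannot be arbitrary.** If the weights have unknown and extremely different magnitudes, combining queries no longer helps.

**Proposition 2 (Irregular Priors).** *For every $c\ge1$ and $T\ge2$, there is a distribution of $\theta\in\mathbb R^T$ under which every replay of the $T$ coordinate queries has expected cost at least $cT/10$. This holds even if the replay knows the distribution and may query any linear functional.*

**A second detector changes the answer.** A filter may inspect several parts of an upload, such as an image and its caption. We model this by

$$
S(\mathbf x_1,\dots,\mathbf x_m)=\min_{1\le i\le m}\langle\theta_i,\mathbf x_i\rangle, \tag{3}
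$$

where the $\theta_i$ are independent and have known log-concave densities. A zero block does not trigger its detector. The low-cost region is an intersection of $m$ halfspaces.

**Theorem 3 (Replay Against Several Detectors).** *Let $m\ge2$, $c\ge1$, $\Lambda=\log\log4c$ and $T\ge72\Lambda$.*

1. *In model (3), every attack with at most $T$ queries has a replay with expected cost $O\big(cT/(1+\Lambda/m)\big)$.*
2. *There is an instance of (3), with standard Gaussian weights and total dimension at most $2^T+m$, and a $T$-query attack on it with the following property. Every algorithm that outputs the attack's label sequence with probability at least $1/2$ has expected cost $\Omega\big(cT/(1+\Lambda/m)\big)$.*

For long attacks, the factor that can be saved on every attack is therefore as follows.

| Classifier | Prior | Saving |
|---|---|---|
| One linear detector | log-concave | $\Theta(\log(c+1))$ |
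| $m\ge2$ linear detectors, as in (3) | independent log-concave | $\Theta(1+m^{-1}\log\log4c)$ |
| One linear detector | arbitrary | $\Theta(1)$ |

These lower bounds concern reproducing a given attack. They do not rule out finding an equally good adversarial example by another route.

## 5 Conclusion and outlook

On a flat boundary with a log-concave prior, the logarithmic saving of Asymmetric Search is available to every attack, with no change in its result. With two linear pieces, the saving guaranteed for every attack falls to order $\log\log c$.

The constant $C_0$ in our proof is large, and LS uses conditional expectations whose computation we have not analyzed. We make no claim of practical gains at moderate $c$. Three questions remain open. What is the best leading constant in Thm. 1? Can $T$ be replaced by the label entropy in the bound on high-cost queries? Does the lower bound of Thm. 3 persist in dimension polynomial in $T$?

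## A Related work

**Decision-based attacks.** Query algorithms for evading linear and convex classifiers were developed in [7, 8]. Boundary Attack [1], HSJA [2] and GeoDA [3] made label-only attacks effective on image classifiers. These works count all queries equally.

**Asymmetric query costs.** The closest works are [4] and [5], which modify specific search and gradient routines. The descending threshold in LS follows the line search of [4], and its shift in a safe direction follows the overshoot of [5]. Sabato, Sarwate and Srebro [9] studied outcome-dependent costs earlier, in active learning. Their general result compares a greedy rule with the best strategy on a finite pool. It does not bound that optimum in terms of an arbitrary algorithm's query count.

**Decision trees and communication.** In the flat model, an attack is a linear decision tree, and a high-cost answer acts as a mispredicted branch. Brodal and Moruz [10] established a similar logarithmic trade-off for sorting.

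A sweep is a linear decision list. Worst-case lower bounds for such lists appear in [11]. The conversion of an extremum of bounded-weight linear forms into a list appears in [12, Lemma 1]. The new step here is Lem. 1, which supplies a short family of such forms for any adaptive tree under any log-concave density.

The hard attack in Thm. 3 is a form of pointer chasing [13]. Its analysis uses the density-restoring idea of Göös, Pitassi and Watson [14], which Mao, Yang and Zhang [15] applied to pointer chasing. We prove the version that we need, adapted to several players and unequal costs.

## B Proofs

We first record the property of log-concavity that the proofs use.

**Lemma 2 (Small-Ball Estimate).** *There is an absolute $K\ge1$ such that, for every log-concave density and nonzero linear functional $f$:*

1. *$\mathbb P(|f|\le\delta\,\mathbb E|f|)\le K\delta$ for every $\delta>0$.*
2. *$\mathbb E[\,|f|\mid B]\ge\mathbb P(B)\,\mathbb E|f|/(4K)$ for every event $B$ of positive probability.*

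**Proof of Lem. 2.** Part 1 is the degree-one case of the Carbery–Wright inequality [16, Thm. 8]. For part 2, take $\delta=\mathbb P(B)/(2K)$. Then $|f|>\delta\,\mathbb E|f|$ on at least half of $B$. ∎

Let $v$ be an internal node at distance $j\ge0$ below $u$, where $\mu(C_u)>0$. Apply part 2 to $\mu(\cdot\mid C_u)$ and $B=C_v$. With (1), this gives

$$
\mathbb E\big[\,|z_v|\ \big|\ C_u\big]\le 4K\,\frac{\mu(C_u)}{\mu(C_v)}\,\sigma_v=4KA^{-j}\sigma_u. \tag{4}
$$

The final bound also holds when $\mu(C_v)=0$, since then $z_v=0$.

**Proof of Lem. 1.**

*Part 1.* For $u=u_P(\ell)$, we have $\pi(u)z_u=-s_u(\ell)z_u\le g_\ell$. Sum over $\ell\ne\ell_P$.

*Part 2.* Almost surely, every node $u$ on the true path has $\mu(C_u)>0$ and $z_u(\theta)\ne0$. Define $P(\theta)$ by taking the true leaf and

$$
R=\{v:|z_v(\theta)|>g_v(\theta)\},\qquad \pi(v)=\operatorname{sign}z_v(\theta).
$$

Since $g_u(\theta)=0$ on the true path, this is a pattern.

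Follow the path to any leaf $\ell$. On leaving a node $v$, the value of $g$ changes from $g_v$ to $\max(g_v,-s_v(\ell)z_v)$. It strictly increases exactly when $v\in R$ and $\pi(v)\ne s_v(\ell)$. For a false leaf, the last increase therefore occurs at $u=u_{P(\theta)}(\ell)$, and $g_\ell(\theta)=\pi(u)z_u(\theta)$. The true leaf contributes zero. Hence $L_{P(\theta)}(\theta)=\Phi(\theta)$.

To bound the weight, suppose $v\in R$ is off the true path and branches from it at $u$. Then $|z_v|>g_v\ge|z_u|$, and $v$ contributes $j=|v|-|u|$ to the weight. By Lem. 2, (4) and Markov's inequality, for every $\delta>0$,

$$
\begin{aligned}
\mathbb P\big(|z_v|>|z_u|\ \big|\ C_u\big)
&\le \mathbb P\big(|z_u|\le\delta\sigma_u\mid C_u\big)+\mathbb P\big(|z_v|>\delta\sigma_u\mid C_u\big)\\
&\le K\delta+4KA^{-j}/\delta .
\end{aligned}
$$

Taking $\delta=2A^{-j/2}$ gives the bound $4KA^{-j/2}$.

A node has at most $2^j$ descendants at distance $j$. The cells at each depth partition the space, so $\sum_u\mu(C_u)=k$. With $x=2/\sqrt A=1/(200K)$, we obtain

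$$
\mathbb E\,W(P(\theta))\le 4Kk\sum_{j\ge1}jx^j=\frac{k}{50(1-x)^2}\le\frac{k}{49}.
$$

*Part 3.* Fix $\ell_P$. At most $k2^{j-1}$ internal nodes are at distance $j\ge1$ from its path. Each is either absent from $R$ or present with one of two signs. Summing also over $\ell_P$,

$$
\sum_P4^{-W(P)}\le2^k\prod_{j\ge1}\big(1+2\cdot4^{-j}\big)^{k2^{j-1}}
\le2^k\exp\Big(k\sum_{j\ge1}2^{-j}\Big)=(2e)^k .
$$

So at most $(8e)^k\le22^k$ patterns have weight at most $k$. ∎

**Lemma 3 (Success of a Sweep).** *In each round, conditionally on all earlier answers, $\hat\ell$ is the true leaf with probability at least $3/4$.*

**Proof of Lem. 3.** Consider four events under $\mu$.

(a) $W(P(\theta))\le k$. By Lem. 1, this fails with probability at most $1/49$.

(b) Every node $u$ on the true path has $|z_u|>\gamma$. By Lem. 2 and (1), this fails with probability at most

$$
\sum_{u:\,\mu(C_u)>0}\mu(C_u)\frac{K\gamma}{\sigma_u}\le K\gamma\sum_{i<k}(2A)^i\le\frac1{50}.
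$$

(c) $\Phi\le250K2^k$. We have $\Phi\le2^k\sum_v|z_v|$. Applying (4) at the root gives $\mathbb E\sum_v|z_v|\le4K\sum_{i\ge0}(2/A)^i\le5K$. So this event fails with probability at most $1/50$.

(d) $1/(50K)\le h\le50$. By Lem. 2 and Markov's inequality, this fails with probability at most $2/50$.

All four hold with probability greater than $3/4$. Assume that they do. By (b), every false leaf has $g_\ell>\gamma$. In particular, $\Phi>0$.

At $t=J\Delta$, events (c) and (d) give $L_P\le\Phi\le th$ for every $P$, so no query is high-cost. At $t=0$, the query for $P(\theta)$ is high-cost, and it is on the list by (a). The sweep therefore stops at some $t<J\Delta$, on a pattern $P$ with $L_P>th$.

The query for $P(\theta)$ was low-cost at the preceding level, so $\Phi\le(t+\Delta)h$. By Lem. 1,

$$
g_{\ell_P}\le\Phi-L_P<\Delta h\le\gamma .
$$

Thus $\ell_P$ is the true leaf. ∎

**Proof of Thm. 1.** Almost surely, none of the attack's finitely many possible queries vanishes at $\theta$. A low-cost answer to $s_u(\hat\ell)f_u$ then certifies the label $s_u(\hat\ell)$. Every other label given to the attack comes from a direct query. Hence LS is a replay. Each round supplies at least one label, so there are at most $T$ rounds.

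A round has at most one high-cost query in the sweep and two in the confirmation. Its sweep list has length $N\le22^k(J+1)=2^{O(k)}$. Choose $C_0$ so that, for all $k\ge1$,

$$
Q:=2^{C_0k}\ge(N+1)(2k+1)+2^{k+1}. \tag{5}
$$

Given the history before a round, $Q$ then bounds its number of queries, its number of possible answer sequences, and the number of distinct functionals that it might query.

Call a round successful if $\hat\ell$ is the true leaf. A successful round supplies $k$ labels or finishes the attack, so at most $n=\lceil T/k\rceil$ rounds are successful. By Lem. 3, the number $Z$ of rounds satisfies $\frac34\mathbb EZ\le n$. This proves part 1.

For part 2, if $c<2^{C_0}$, run the attack directly. Otherwise take $k=\lfloor(\log c)/C_0\rfloor$. Each round costs at most $4c$, and the initial query costs at most $c$.

For part 3, Lem. 3 shows that, under $\mu_0$, the variable $Z$ is stochastically dominated by a sum of $n$ independent geometric variables with success probability $3/4$. Thus $\mathbb E_{\mu_0}2^Z\le3^n$. The variational inequality for relative entropy gives $\mathbb E_\nu Z\le\mathrm{KL}(\nu\|\mu_0)+n\log3$. If the divergence is finite, then $\nu\ll\mu_0$, so the replay remains correct almost surely. ∎

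**Proof of Cor. 1.** In a search phase, the next $\lfloor\log(c+1)\rfloor$ steps involve at most $c$ possible points on the path. Query these points in order from the low-cost end, and stop at the first high-cost answer. This determines all their labels at cost at most $2c$.

In a probing phase, condition on the past and on the phase's randomness other than $U$. The direction of $U^\top\mathbf g_t$ is uniform. Labels depend only on this direction, so they have the same joint law as under a standard Gaussian prior. Apply Thm. 1, mapping each requested unit direction $\mathbf u$ to $\mathbf x_t+\delta U\mathbf u$. The expected cost is $O(c+cn_t/\log(c+1))$. Summing over phases proves the claim. ∎

**Proof of Thm. 2.** If $c<2^{C_0}$, run the attack directly. Otherwise take $k$ as in the proof of Thm. 1, so that $Q\le c$. Fix the seed.

For a feature vector $y$, write $S(y)=\langle w,y\rangle+b$. An attack query $\mathbf x$ is the functional $(\psi(\mathbf x),1)$ of $\theta$. We run LS with the positive functional $h=S(\tilde{\mathbf x})-S(\mathbf x^\star)$, so no initial query is needed. Direct queries are submitted unchanged. The other queries are emulated as follows.

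*The anchor.* Maintain a subsegment $[a,a']$ of the initial segment with $S(a)<0\le S(a')$. A *refinement* divides it into $Q$ equal parts and queries the division points from the low-cost end, stopping at the first high-cost answer. It costs at most $2c$ and shortens the subsegment by a factor $Q$. If the relative length of the subsegment is at most $\eta$, then

$$
0<-S(a)\le S(a')-S(a)\le2\eta\|\theta\|. \tag{6}
$$

*Emulating a query.* Normalize the requested functional to a unit vector $f=(q,\beta)$, so that $f(\theta)=\langle w,q\rangle+\beta b$. Submit an input with features

$$
y=a+\tfrac\rho2\,(q-\beta a).
$$

This is possible because $\|y-a\|\le\rho$. Its score is

$$
S(y)=\big(1-\tfrac{\rho\beta}2\big)S(a)+\tfrac\rho2 f(\theta),
$$

where the coefficient of $S(a)$ lies in $[1/2,3/2]$. A low-cost answer therefore implies $f(\theta)>0$. So every label given to the attack is correct, for every admissible $\theta$. By (6), a high-cost answer can differ from the answer in the flat model only if

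$$
|f(\theta)|\le6\eta\|\theta\|/\rho . \tag{7}
$$

LS updates its distribution as though all emulated answers were exact, and it ignores the refinements. If those answers ever define a set of prior measure zero, we finish the attack directly, counting each remaining query as a round. There are at most $T$ rounds in every case.

*Choosing the precision.* For a unit functional $f$ and $\delta>0$, Markov's inequality and Lem. 2 give, under the prior,

$$
\mathbb P\Big(|f(\theta)|\le\frac{\delta^2\|\theta\|}{\kappa}\Big)
\le\mathbb P\Big(\|\theta\|>\frac{\mathbb E\|\theta\|}{\delta}\Big)+\mathbb P\big(|f|\le\delta\,\mathbb E|f|\big)\le2K\delta. \tag{8}
$$

By (5), at most $Q^r$ functionals can occur in round $r$, over all histories. Put $\delta_r=Q^{-r}/(2KT^2)$. Before round $r$, refine the subsegment to relative length at most

$$
\eta_r=\frac{\rho\,\delta_r^2}{6\kappa}=\frac{\rho\,Q^{-2r}}{24K^2\kappa T^4}.
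$$

This takes $O(1+\log(\kappa T/\rho)/k)$ initial refinements and two more per round.

By (7), (8) and a union bound, the probability that any emulated answer is wrong is at most $\sum_{r\le T}2K\delta_rQ^r=1/T$. Outside this event, the run agrees with LS in the flat model on the same $\theta$. The expected number of rounds is therefore at most $\frac43\lceil T/k\rceil+1$. Each round costs $O(c)$, including its refinements. Adding the initial refinements gives the stated bound. ∎

**Proof of Prop. 1.** Give a high-cost answer weight $(c+1)^{-1}$ and a low-cost answer weight $(c+1)^{-1/c}$. These weights sum to at most $1$, since weighted AM–GM gives $(c+1)^{1-1/c}\le c$.

Fix the seed and the replay's own randomness. The replay's complete answer strings $\omega$ form a prefix-free set, so

$$
\sum_\omega(c+1)^{-\operatorname{cost}(\omega)/c}\le1.
$$

By Gibbs' inequality, the entropy of $\omega$ is at most $\mathbb E[\operatorname{cost}]\log(c+1)/c$. The attack's labels are a function of $\omega$. Averaging over the fixed randomness completes the proof. ∎

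**Proof of Prop. 2.** Put $N=\lceil cT\rceil$ and $B=10T^22^N$. Let $\theta_i=\varepsilon_iT^{\xi_i}$, where the $\varepsilon_i$ are uniform signs, the $\xi_i$ are uniform on $[0,B]$, and all are independent.

Suppose a replay has expected cost below $cT/10$. Fix its randomness so that this bound and almost-sure correctness both hold. With probability at least $0.9$, it halts within $N$ queries.

Fewer than $2^N$ query vectors $q$ can occur in its first $N$ steps. For a fixed $q$ and two nonzero entries $q_i,q_j$, the ratio $|q_i\theta_i|/|q_j\theta_j|$ lies in $[1/T,T]$ with probability at most $2/B$. By a union bound, with probability at least $0.9$ this happens for no such query and pair. In that case, the label of each such query is the sign of its largest term.

Condition on magnitudes with this property. Each of the first $N$ queries now reads a single sign $\varepsilon_i$, and the first query to read a given sign is high-cost with probability $1/2$. A correct replay cannot halt within these steps before reading all $T$ signs. The expected number of first readings is thus at least $0.8T$. The expected cost is at least $0.4cT$, a contradiction. ∎

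**Proof of Thm. 3, part 1.** The attack's next $\lfloor\Lambda\rfloor$ steps involve at most $\log4c$ possible queries. For each detector $i$, determine its answer to all of them by Thm. 1, setting the other blocks to zero. This costs

$$
O\!\left(c+\frac{c\log4c}{\log(c+1)}\right)=O(c)
$$

per detector in expectation, and it determines the next $\lfloor\Lambda\rfloor$ labels. Each query involves one detector, so the posterior remains a product of log-concave densities. Repeating the procedure costs $O(mcT/\Lambda)$. The smaller of this bound and $cT$ is $O(cT/(1+\Lambda/m))$. ∎

**Proof of Thm. 3, part 2.** We may assume $m\le\Lambda+2$. Otherwise, use only $\lceil\Lambda\rceil+1$ detectors, and give each remaining detector one weight that is revealed for free. The bound for the smaller instance is already $\Omega(cT)$.

*The instance.* Take a complete binary tree of depth $T$. Detector $1+(j\bmod m)$ owns the internal nodes at depth $j$, and has one independent Gaussian weight for each node it owns. The attack starts at the root, queries the coordinate of its current node, and moves according to the label. Its label sequence is the resulting *true path*.

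Consider an algorithm that outputs this path with probability at least $1/2$. Write its expected cost as $cB$, which we may assume finite. Put

$$
s=6+\lceil12\Lambda/m\rceil .
$$

*An observer.* For the analysis, introduce an observer who knows the algorithm's randomness and the magnitudes of all weights. The observer learns about the signs through yes/no questions, each addressed to one detector. Given the answers so far, the signs are therefore uniform on a product set $X_1\times\dots\times X_m$.

For each query of the algorithm, the observer asks the detectors in order whether they fire, and stops at the first yes. Call these questions *ordinary*.

Whenever an ordinary answer leaves $|X_i|$ below half of its size after the previous *clean-up* of detector $i$ (or its initial size, if there was none), the observer immediately performs a clean-up:

1. While some $s$ coordinates, each nonconstant on $X_i$, take some assignment with conditional probability greater than $2^{-s/2}$, ask whether they take that assignment.
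2. *Mark* all coordinates that are now constant on $X_i$.

The loop terminates because each answer strictly shrinks $X_i$. Between its clean-ups, $X_i$ keeps at least half of its size. Hence, whenever detector $i$ is not being cleaned up,

$$
\text{any }s\text{ of its unmarked signs take any given values with probability at most }2^{1-s/2}\le2^{-s/3}. \tag{9}
$$

*Counting clean-ups and marks.* Let $Y$ be the number of ordinary yes answers, $Z$ the number of clean-ups, and $M$ the final number of marked nodes. We have $\mathbb EY\le B$, and the expected number of ordinary questions is at most $mcB$.

Call the decrease in $\sum_i\log|X_i|$ caused by an answer its *loss*. If a question has conditional yes-probability $p$, the expected loss due to a no is

$$
(1-p)\log\frac1{1-p}\le1.5\,p.
$$

So ordinary no answers have total expected loss at most $1.5\,\mathbb EY$. Each clean-up of a detector is preceded, since its previous one, by an ordinary yes from it or by ordinary no answers from it with total loss above $1$. Therefore

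$$
\mathbb EZ\le2.5B. \tag{10}
$$

The full expected loss of a question is the binary entropy of $p$. For ordinary questions, compare with the probability $1/(2mc)$. This bounds the entropy by $p\log(2mc)+1/(mc)$. Their total expected loss is thus at most $B\log(4mc)\le2^{\Lambda+1}B$, using $m\le\Lambda+2\le4c$.

A clean-up question has $p>2^{-s/2}$, so its entropy is at most $p(s/2+1.5)\le\frac34ps$. Each yes to such a question makes $s$ new coordinates constant, and these are then marked. Clean-up questions therefore have total expected loss at most $\frac34\mathbb EM$.

Marked coordinates are constant, so the total loss is at least $M$. It follows that $\mathbb EM\le2^{\Lambda+1}B+\frac34\mathbb EM$, and hence

$$
\mathbb EM\le2^{\Lambda+3}B. \tag{11}
$$

*Speculative marks rarely help.* Call a new mark on a node $v$ *speculative* if at least $m/4$ detectors other than its owner each own at least $s$ unmarked ancestors of $v$. For $v$ to lie on the true path, all of these ancestors must have prescribed signs. By (9) and the product structure, the conditional probability of this at the time of marking is at most $2^{-sm/12}\le2^{-\Lambda}$. By (11), the expected number of speculative marks on the true path is at most $8B$.

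*A clean-up makes limited other progress.* Divide the internal nodes of the true path into $\lfloor T/m\rfloor$ groups of $m$ consecutive nodes, ignoring the remainder. Each group has one node of each detector. Call a mark in a group *early* if at least $m/2$ other nodes of that group are unmarked when it is made.

Order the early marks of a single clean-up by depth. We claim that all but the first $4s$ are speculative. The groups of the first $4s$ contain at least $2sm$ unmarked nodes of other detectors, and these nodes are ancestors of every later mark in the list. Each detector owns at most $4s$ of them. If fewer than $m/4$ detectors owned at least $s$ of them, their number would be less than $(m/4)4s+ms=2sm$. This proves the claim. With (10), we obtain

$$
\mathbb E[\text{number of early marks}]\le4s\,\mathbb EZ+8B\le(10s+8)B. \tag{12}
$$

*Success requires many early marks.* The observer's information determines the algorithm's output. If some detector owns $s$ unmarked nodes on the output path, then by (9) the output is correct with conditional probability at most $1/4$. Hence, with probability at least $1/4$, the output is correct and the true path has fewer than $sm$ unmarked nodes.

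The nodes of a group have different owners, so they are marked at different times, and the first $\lfloor m/2\rfloor\ge m/3$ marks are early. At least a third of the marks in each group are therefore early. This gives

$$
\mathbb E[\text{number of early marks}]\ge\frac{T-(s+1)m}{12}.
$$

Finally, $(s+1)m\le8m+12\Lambda\le36\Lambda\le T/2$. Combining with (12),

$$
cB\ge\frac{cT}{24(10s+8)}=\Omega\!\left(\frac{cT}{1+\Lambda/m}\right).
$$

This completes the proof. ∎
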